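# Cross-Validation of Empirically Optimal Diagnostic Tests: The Price of Leaving One Out

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cutoff, or a linear combination of a fixed number $p$ of markers, is chosen to maximize the empirical Youden index, and its performance is then estimated by cross-validation. We consider samples of comparable sizes $m$ and $n$ from fixed smooth densities with a unique, nondegenerate optimal rule. The leave-one-out estimate is asymptotically normal with the variance $V/n$ that would apply if the optimal rule were known. Its mean square error is nevertheless larger at first order. When class weights are held fixed and ties are broken in a fixed order, the mean square error is $(V+\Gamma+o(1))/n$ with $\Gamma>0$. The constant $\Gamma$ is explicit for one marker. For normal markers with a common covariance matrix and $m=n$, it grows linearly in $p$. A positive excess remains under any tie-breaking rule, under renormalized weights, and for the jackknife. For $K$ random folds, again with fixed weights and ordered ties, the mean square error is asymptotically $V/n$ if and only if $K=o(n^{2/3})$.

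**Key words and phrases:** Classification, cross-validation, cube root asymptotics, empirical risk minimization, jackknife, optimism, Youden index.

## 1. Introduction

Suppose that $p$ continuous markers $(u,z)\in\mathbb R^{p-1}\times\mathbb R$ are measured on each subject. Their density is $f$ among the healthy and $g$ among the diseased. Put $w=(1,u)$. The rule $t\in\mathbb R^p$ reports disease when $z>t\cdot w$. Its Youden (1950) index is
$$J(t)=\mathrm{Se}(t)+\mathrm{Sp}(t)-1,$$
where Se and Sp are sensitivity and specificity. Let $\theta$ maximize $J$ and put $\eta=J(\theta)$. When $p=1$, $t$ is an ordinary cutoff and integrals over $u$ are to be omitted.

Given $m$ healthy and $n$ diseased subjects, one maximizes the empirical index, obtaining a rule $\hat\theta$ and an apparent index $\hat\eta$. For $p=1$, Hsieh and Turnbull (1992) showed that $\hat\theta$ converges at rate $n^{-1/3}$ and that $\hat\eta$ is first order efficient. They also found that $\hat\eta$ is biased upward by an amount of order $n^{-2/3}$, and remarked that in simulations bootstrap correction did not lower its mean square error (MSE). This optimism is a recognized problem in diagnostic studies (Leeflang et al. 2008), and cross-validation is a usual remedy. We ask what that remedy costs.

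Since the bias is $o(n^{-1/2})$, one expects its removal to have no first order effect. For leave-one-out this is false. In Section 2 we show that the leave-one-out correction is negligible in almost every sample, and yet raises the MSE by a constant factor. In Section 3 we determine the order of the first two moments of the $K$-fold correction for every $K$, and find a threshold at $K\asymp n^{2/3}$. Section 4 evaluates the results for normal markers. All statements are for fixed $f$, $g$ and $p$ under conditions (A1)–(A3) below. Proofs are in the Appendix.

When $m=n$, maximizing the empirical index is the same as minimizing the number of training errors. The results therefore bear on a long discussion of the variability of leave-one-out in classification. Efron (1983) found it nearly unbiased but highly variable, and Efron and Tibshirani (1997) attributed this to the discontinuity of the loss. Davison and Hall (1992) studied the effect for populations that merge as $n$ grows. Kearns and Ron (1999) gave worst case bounds. On the other side, central limit theorems under stability conditions give the same limiting variance for all $K$ (Austern and Zhou 2020; Bayle et al. 2020). O'Connell and Speiser (2026) give conditions under which leave-one-out has the smallest variance in the $K$-fold family. In our problem the limit law is indeed the same for all $K$, but the limiting MSE is not.

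The closest earlier result is that of Nachum, Urbanke and Weinberger (2026). For the majority rule, which chooses between two constant classifiers, they obtain a worst case MSE of order $\sqrt K/n$, and hence $n^{-1/2}$ for leave-one-out. The cause is a near tie in the vote, which is most likely when the two classifiers are equally good in the population. Here the population optimum is unique and nondegenerate, and the near ties are created by sampling. To our knowledge, neither the first order excess in this regular setting nor the threshold $n^{2/3}$ has been found before.

Several ideas in the proofs are borrowed. The weak limit theory is that of Kim and Pollard (1990). Our bound on near ties adapts Russo's (1981) formula and the first level inequality of Talagrand (1996). Stein's identity with jump terms appears in Mikkelsen and Hansen (2018). For $p=1$, the jumps of the limiting maximizer under a linear tilt were described by Groeneboom (1989). The use of tilt invariance to fix a moment of such jumps is familiar in the physics of pinned interfaces (Le Doussal and Wiese 2009).

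## 2. Leave-one-out estimates of η

Rules range over a compact box $\Theta$ with $\theta$ in its interior, and $m/n\to\lambda^2\in(0,\infty)$. We assume:

**(A1)** For every $\varepsilon>0$, $\sup\{J(t):t\in\Theta,\ |t-\theta|>\varepsilon\}<J(\theta)$.

**(A2)** On a set $\{|z-\theta\cdot w|\le r_0|w|\}$ with $r_0>0$, the densities are continuous and continuously differentiable in $z$. There they satisfy $f+g+|\partial_zf|+|\partial_zg|\le e(u)$, where $\int|w|^2e(u)\,du<\infty$. Both are positive at some common point of the hyperplane $z=\theta\cdot w$.

**(A3)** The matrix $A=\int ww^{\mathsf T}\,\partial_z(g-f)(u,\theta\cdot w)\,du$ is positive definite.

The Hessian of $J$ at $\theta$ is $-A$. For $p=1$ these are essentially the conditions of Hsieh and Turnbull. We do not assume that the best of all tests is linear.

Let $\ell_i(t)$ indicate that rule $t$ classifies subject $i$ correctly. Give diseased subjects weight $\omega_i=1$ and healthy subjects weight $\omega_i=n/m$. Put
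$$S(t)=\sum_i\omega_i\ell_i(t),\qquad \hat\eta=\max_t S(t)/n-1 .$$

Ties are broken by a linear order, fixed in advance, on $\Theta$ or on a dense set of candidates in $\Theta$. We require that a first maximizer exist on every compact set containing a candidate. Examples are the natural order when $p=1$, and any enumeration of the rational points. Let $\hat\theta$ be the first maximizer of $S$, and $\hat\theta^{-i}$ that of $S-\omega_i\ell_i$. The leave-one-out estimate is
$$\hat\eta_L=n^{-1}\sum_i\omega_i\ell_i(\hat\theta^{-i})-1 .$$
If $\theta$ were known, the empirical index at $\theta$ would have asymptotic variance $V/n$, where
$$V=\lambda^{-2}\,\mathrm{Sp}(\theta)\{1-\mathrm{Sp}(\theta)\}+\mathrm{Se}(\theta)\{1-\mathrm{Se}(\theta)\}.$$

A heuristic for $p=1$ and $m=n$ indicates what happens. With probability of order $n^{-1/3}$, the score $S$ has a second peak within one count of the first, at a distance $d\asymp n^{-1/3}$ from it. About $nf(\theta)d$ subjects between the peaks favor the winner. Deleting any one of them reverses the choice, so every one of them is misclassified when left out. On this event $\hat\eta-\hat\eta_L\approx f(\theta)d$. The event thus contributes order $n^{-2/3}$ to the mean of the correction, and order $n^{-1}$ to its second moment.

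To find the constant, add diseased subjects at a small extra intensity. The empirical optimum moves only at near ties, where it jumps by $d$ at a rate proportional to $d$. Its average motion must match the known motion of $\theta$. This determines the second moment of $d$.

For the general statement define
$$L_1(\delta)=\int(\delta\cdot w)_+\,g(u,\theta\cdot w)\,du,\qquad L_0(\delta)=\int(\delta\cdot w)_-\,f(u,\theta\cdot w)\,du .$$
Since $\nabla J(\theta)=0$, their sum is $L(\delta)=\frac12\int|\delta\cdot w|(f+g)(u,\theta\cdot w)\,du$. This is a norm on $\mathbb R^p$.

**Theorem 2.1.** *Assume (A1)–(A3). There is a symmetric measure $\rho$ on $\mathbb R^p\setminus\{0\}$, depending only on $f$, $g$ and $\lambda$, with*
$$\int\delta\delta^{\mathsf T}\rho(d\delta)=2A^{-1},\tag{1}$$
*such that the following hold.*

1. *$\hat\eta-\hat\eta_L=O_p(n^{-1}\log^4n)$, and $\sqrt n(\hat\eta_L-\eta)$ converges in distribution to $N(0,V)$.*

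2. *$nE(\hat\eta-\eta)^2\to V$, whereas $nE(\hat\eta_L-\eta)^2\to V+\Gamma$, where*
$$\Gamma=\int\big\{L_1^2+\lambda^{-2}L_0^2+2\min(1,\lambda^{-2})L_0L_1\big\}\,d\rho\in(0,\infty).$$

3. *For $p=1$,*
$$\Gamma=(1+\lambda^{-2})\,\frac{f(\theta)^2}{|f'(\theta)-g'(\theta)|}.$$
*For any $p$, if $\delta^{\mathsf T}B_1\delta\le L(\delta)^2\le\delta^{\mathsf T}B_2\delta$ for all $\delta$, then*
$$2\min(1,\lambda^{-2})\operatorname{tr}(B_1A^{-1})\le\Gamma\le2\max(1,\lambda^{-2})\operatorname{tr}(B_2A^{-1}).$$

The excess is not an artifact of our conventions. Let $\hat\eta^{(i)}$ be the maximum of the ordinary empirical index of the data without subject $i$, so that the weights are renormalized. Let $n_{(i)}$ be the size of the sample containing $i$. The jackknife estimate is
$$\hat\eta_J=\hat\eta-\sum_i(1-1/n_{(i)})(\hat\eta^{(i)}-\hat\eta).$$

**Theorem 2.2.** *Assume (A1)–(A3), and put $\Gamma_*=\frac12\min(1,\lambda^{-2})\int L^2d\rho>0$. Let $\tilde\eta_L$ be a leave-one-out estimate computed from any measurable choice of maximizers, with or without renormalized weights. Then*
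$$\liminf nE(\tilde\eta_L-\eta)^2\ge V+\Gamma_*,\qquad \liminf nE(\hat\eta_J-\eta)^2\ge V+\Gamma_*/4 .$$

**Remark 1.** All first order statements here and in Section 3 remain true when the target $\eta$ is replaced by the realized performance $J(\hat\theta)$. The two targets differ by $O(n^{-2/3})$ in every $L^k$.

**Remark 2.** The estimate $\hat\eta_L$ is symmetric within each sample. By completeness of the order statistics (Bell, Blackwell and Breiman 1960), it has minimum variance among all estimators having the same expectation at every pair of densities. Its squared bias is $o(1/n)$ by Theorem 3.1. Hence no estimator with the expectation of leave-one-out can avoid the excess $\Gamma$.

## 3. K-fold estimates of η

Divide the $m+n$ subjects at random into $K$ folds whose sizes differ by at most one. Let $S_k$ be the part of $S$ contributed by fold $k$, and let $\hat\theta_k$ be the first maximizer of $S-S_k$. Put
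$$\hat\eta_K=n^{-1}\sum_kS_k(\hat\theta_k)-1,\qquad \hat b_K=\hat\eta-\hat\eta_K .$$
The correction $\hat b_K$ is nonnegative, and $K=m+n$ gives $\hat\eta_L$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $2\le K=K_n\le m+n$.*

1. *$E\hat b_K\asymp n^{-2/3}$ and $E\hat b_K^2\asymp n^{-4/3}\min(K,n^{2/3})^{1/2}$.*

2. *If $K\to\infty$, then $n^{2/3}\hat b_K\to0$ in probability.*

3. *$\sqrt n(\hat\eta_K-\eta)$ converges in distribution to $N(0,V)$, and*
$$nE(\hat\eta_K-\eta)^2=V+nE\hat b_K^2+o(1).$$

*In particular, $nE(\hat\eta_K-\eta)^2\to V$ if and only if $K=o(n^{2/3})$.*

**Remark 3.** When $K\to\infty$, cross-validation corrects the optimism only on average. In a typical sample it removes a vanishing fraction of it, and in rare samples it removes far too much.

## 4. Normal markers

Let $m=n$, and let the markers be normal with a common covariance matrix and Mahalanobis distance $2\beta$ between the means. After a linear change of markers, the covariance is the identity and the means are $(0,\mp\beta)$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
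$$V=2\Phi(\beta)\{1-\Phi(\beta)\},\qquad A=2\beta\varphi(\beta)I_p,\qquad L(\delta)=\varphi(\beta)E|\delta\cdot(1,U)|,$$
where $U$ is standard normal.

We have $\sqrt{2/\pi}\,|\delta|\le E|\delta\cdot(1,U)|\le|\delta|$. The lower bound follows from Jensen's inequality, because $x\mapsto E|\sqrt x+\sigma N(0,1)|$ is concave. Theorem 2.1 therefore gives
$$\frac2\pi\,p\,\frac{\varphi(\beta)}\beta\le\Gamma\le p\,\frac{\varphi(\beta)}\beta ,$$
with equality on the right when $p=1$. Since $1-\Phi(\beta)<\varphi(\beta)/\beta$, the limiting MSE ratio for one marker always exceeds $3/2$.

Table 1 evaluates these formulas at the four separations simulated by Hsieh and Turnbull. The entries are limits and bounds on limits, not simulation results.

**Table 1.** Limiting ratio $(V+\Gamma)/V$ of the MSE of $\hat\eta_L$ to that of $\hat\eta$.

| | $\beta=0.5$ | $\beta=1.0$ | $\beta=1.5$ | $\beta=2.0$ |
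|---|---|---|---|---|
| $p=1$ | 2.65 | 1.91 | 1.69 | 1.61 |
| $p=3$ | 4.1–6.0 | 2.7–3.8 | 2.3–3.1 | 2.1–2.9 |
| $p=10$ | 11.5–17.6 | 6.7–10.1 | 5.4–8.0 | 4.8–7.1 |

## Appendix: Proofs

### Conventions and standard tools

Replacing $z$ by $z-\theta\cdot w$, we take $\theta=0$. Put $H=n^{1/3}$ and measure parameters in units of $1/H$, so that rule $t$ reports disease when $Hz>t\cdot w$. Write $T$, $T^{-i}$ and $T_k$ for $\hat\theta$, $\hat\theta^{-i}$ and $\hat\theta_k$ in these units. Every interior rule classifies the sample exactly as some arbitrarily close candidates do.

Index the samples by $y=0$ (healthy) and $y=1$ (diseased), with sizes $n_y$, densities $f_y$ and weights $\omega_y=n/n_y$. Let $\omega_*$ and $\omega^*$ be the smaller and the larger weight. We say that $t$ *leads $t'$ by $s$* if $S(t)-S(t')>s$, or if equality holds and $t$ precedes $t'$.

With $v=w/|w|$ and $\zeta=Hz/|w|$, define the slab
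$$\Sigma(t,r)=\{|\zeta-t\cdot v|\le r\}.$$
Rules within distance $r$ of $t$ agree with $t$ off this slab. Its probability is at most $Cr/H$ when $|t|+r\le r_0H$. Fix a cube $W$ of values of $u$ on which $f$ and $g$ are bounded away from $0$ and $\infty$ for small $|z|$.

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Put $R_n=\log^2n$ and $r_n=H^{-2}\log^4n$. We use two standard facts.

**(E1)** Consider a uniformly bounded VC-type class of functions, supported on a set expected to contain at most $s^2$ subjects, where $s\ge1$. The supremum $\Omega$ of the absolute centered sums satisfies
$$P(\Omega\ge Cs+x)\le e^{-c\min(x^2/s^2,\,x)},\qquad \|\Omega\|_k\le C_ks .$$
The moment bound also holds for sampling without replacement. See van der Vaart and Wellner (1996, Theorem 2.14.1 and Proposition A.1.9) and Boucheron, Lugosi and Massart (2013, Chapter 12).

**(E2)** There is an event $\mathcal G$, with $P(\mathcal G^c)\le e^{-\log^3n}$, on which the count $N(U)$ from either sample satisfies
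$$|N(U)-EN(U)|\le C\Big(\sqrt{EN(U)\log^3n}+\log^3n\Big)$$
for all sets $U$ defined by at most $2p+8$ linear or quadratic inequalities. This is the relative deviation inequality for VC classes (Vapnik 1998, Chapter 4).

**Lemma A1.** *After decreasing $r_0$ if necessary, there is $c_0>0$ such that for $1\le R\le r_0H$,*
$$P\Big\{\sup_{|t|\ge R}S(t)\ge S(0)-c_0HR^2\Big\}\le Ce^{-R}.$$
*The process $H^{-1}\{S(t)-S(0)\}$ converges weakly, uniformly on compact sets, to $\mathbb Z(t)=\mathbb W(t)-\frac12t^{\mathsf T}At$. Here $\mathbb W$ is centered Gaussian with $\mathbb W(0)=0$ and*
$$\operatorname{Var}\{\mathbb W(t)-\mathbb W(t')\}=\int|(t-t')\cdot w|\,(g+\lambda^{-2}f)(u,0)\,du .$$
*Moreover, $T$ and $H^{-1}\{S(T)-S(0)\}$ converge, with all moments, to the unique maximizer $T_\infty$ and the maximum of $\mathbb Z$.*

*Proof.* For $|t|\le r_0H$ we have $E\{S(t)-S(0)\}\le-cH|t|^2$. Apply (E1) with $s=CH\sqrt R$ to the shell $R\le|t|\le2R$, and sum over dyadic shells. Beyond $r_0H$, (A1) gives a drift of at most $-cn$, and (E1) applies with $s=C\sqrt n$.

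The weak convergence follows from the Lindeberg theorem for VC classes and the argmax theorem (van der Vaart and Wellner 1996, Theorems 2.11.22 and 3.2.2). Uniqueness is Lemma 2.6 of Kim and Pollard (1990). The tail bound and (E1) give convergence of moments. ∎

The same tail argument applies to every training sample used above. Outside a negligible event, imbalance between the classes adds at most $C\sqrt n\log n\,|t|/H$ to the drift, and renormalization adds less. Thus all the maximizers lie in $\{|t|\le R_n\}$ outside a negligible event. **From now on all rules are restricted to this ball.**

By Lemma A1, $\hat\eta$ differs from the empirical index at $\theta$ by $O(H^{-2})$ in every $L^k$. The same bound holds for $\eta-J(\hat\theta)$. Hence $\sqrt n(\hat\eta-\eta)$ converges to $N(0,V)$ and its square is uniformly integrable. It follows that, for any correction $\hat b$ with $\sqrt n\,\hat b\to0$ in probability and $nE\hat b^2$ bounded,
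$$nE(\hat\eta-\hat b-\eta)^2=V+nE\hat b^2+o(1).\tag{2}$$

Our main tool is a deletion identity. Let $h$ be bounded and supported in the window $\{|\zeta|\le2R_n\}$. Let $\bar h$ equal $h$ on the window and, off it, the constant that gives $\bar h$ mean zero under $f_y$. Put $\Xi(h)=\sum_{i\in y}\bar h(Z_i)$, where $Z_i$ denotes the markers of subject $i$.

Let $\Psi$ be a bounded function of the differences $S(t)-S(t')$, and let $\Psi^{-i}$ be its value after deleting subject $i$. Then $E\bar h(Z_i)\Psi^{-i}=0$, and $\Psi^{-i}=\Psi$ for subjects off the window. Therefore
$$E\sum_{i\in y}h(Z_i)(\Psi-\Psi^{-i})=E[\Xi(h)\Psi].\tag{3}$$

### Near ties

Let $\gamma(r)=S(T)-\max\{S(t):|t-T|\ge r\}$.

**Lemma A2.** *Let $j\ge1$.*

*(a) If $r_n\le r\le1$ and $R\ge0$, then*
$$P\{\gamma(r)\le j,\ |T|\ge R\}\le CjH^{-1}r^{-1/2}\log(2/r)\,e^{-cR}.$$

*(b) If $1\le r\le2R_n$ and $j\le cHr^2$, then $P\{\gamma(r)\le j\}\le CjH^{-1}e^{-cr}$.*

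*Proof.* Choose small cubes $W_1,\dots,W_p\subset W$ about points whose vectors $w$ are linearly independent. There is $c_1>0$ such that, for every unit vector $e$, one of these cubes has $e\cdot v\ge c_1$ throughout or $e\cdot v\le-c_1$ throughout. Put $C_1=2/c_1$ and $\varrho=r/(1+C_1)$.

Let $\mathcal B$ be a closed ball with center $t_0$ and radius $\varrho$. Associate with it $2p$ regions:

- the diseased subjects with $u\in W_l$ and $\varrho<\zeta-t_0\cdot v<2\varrho$;
- the healthy subjects with $u\in W_l$ and $-2\varrho<\zeta-t_0\cdot v<-\varrho$.

Every rule in $\mathcal B$ classifies all these regions correctly. Call $t$ *outside* if $|t-t_0|\ge C_1\varrho$. Every outside rule misclassifies one entire region. On $\mathcal G$, each region holds at least $cH^2r$ subjects.

Let $E_s$ be the event that some rule in $\mathcal B$ leads every outside rule by $s$. Deleting a subject in one of the regions cannot turn $E_s$ from false to true.

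Suppose that $T\in\mathcal B$ and $\gamma(r)\le j$. Then $E_0$ holds and $E_s$ fails for $s>j$. So for some $s\le j$ in $\{0,\omega_*,2\omega_*,\dots\}$, $E_s$ holds and $E_{s+\omega_*}$ fails. There is then an outside rule $t'$ that no member of $\mathcal B$ leads by $s+\omega_*$. Deleting any subject in a region wholly misclassified by $t'$ destroys $E_s$. Applying (3) to each region $U$ gives
$$P\{T\in\mathcal B,\ \gamma(r)\le j,\ \mathcal G\}\le\frac C{H^2r}\sum_s\sum_UE[\Xi(1_U)1_{E_s}].\tag{4}$$
There are at most $Cj$ values of $s$.

For (a), cover the annulus $k\le|t|<k+1$ by at most $C\{(k+1)/r\}^p$ such balls with centers on a grid. Since $E_s$ implies $|T-t_0|<C_1\varrho$, only boundedly many of the balls can satisfy $E_s$ at once, and then $|T|\ge k-2$. Summing (4) over the balls gives at most
$$\frac{Cj}{H^2r}\,E\Big[\max_U|\Xi(1_U)|;\ |T|\ge k-2\Big].$$
By Bernstein's inequality, the maximum has $L^2$ norm at most $CH\sqrt r\log\{2(k+1)/r\}$. Use the Cauchy–Schwarz inequality and Lemma A1, and sum over $k\ge\lfloor R\rfloor$. The probability of $\mathcal G^c$ is smaller than the stated bound.

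For (b), the case $|T|\ge\varrho$ follows from (a), because $\gamma(r)\ge\gamma(1)$. Otherwise use (4) for the single ball centered at $0$. As $\Xi$ has mean zero,
$$|E[\Xi(1_U)1_{E_s}]|\le CH\sqrt r\,P(E_s^c)^{1/2}.$$
Lemma A1 gives $P(E_s^c)\le Ce^{-cr}$ for $s\le cHr^2$. ∎

Fix $j_0\ge\sup_n\omega^*+1$, and define
$$\mathcal N=\{t:S(t)\ge S(T)-j_0\},\qquad D=\max\Big(r_n,\ \sup_{t\in\mathcal N}|t-T|\Big).$$
Lemma A2 gives $P(D>r_n)\to0$. Summing it over dyadic $r$ and integer $R$ gives, for a small $c>0$,
$$HE\big[D^2e^{c(|T|+D)}\big]\le C,\qquad \limsup_nHE\big[D^2e^{c(|T|+D)};\,D\le\varepsilon\big]\le C\varepsilon.\tag{5}$$

**Lemma A3.** *For each $\varepsilon>0$, the probability that $\mathcal N$ contains three points pairwise at least $\varepsilon$ apart is $o(1/H)$.*

*Proof.* By (5), it suffices to treat triples in a fixed ball. For three distinct parameters, there is $u\in W$ at which their values of $t\cdot w$ are distinct. By compactness we may therefore confine the three points to three fixed small balls with the following property. There are disjoint regions $U$ and $U'$, each of probability of order $1/H$ under $g$, such that:

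- rules in the first ball report disease on both regions;
- rules in the second ball report disease on $U'$ and health on $U$;
- rules in the third ball report health on both.

Condition on the healthy sample, and on the diseased subjects who lie in the window but not in $U\cup U'$. Outside a negligible event, $(N(U),N(U'))$ is then trinomial with point masses $O(H^{-2})$. Up to a common term, the maxima of $S$ over the three balls are $M_1+N(U)+N(U')$, $M_2+N(U')$ and $M_3$, with the $M_l$ fixed. These lie within $j_0$ of one another for only boundedly many values of the two counts. ∎

Choose $\varepsilon_n\ge r_n$ tending to $0$ so slowly that Lemma A3 holds with $\varepsilon=\varepsilon_n$. Let $\mathcal G'$ be the part of $\mathcal G$ on which no such triple exists. Let $T'$ be the first maximizer of $S$ on $\{|t-T|\ge\varepsilon_n\}$, and put
$$\delta=T'-T,\qquad\Delta=S(T)-S(T'),\qquad\mathcal P_y=\{T\text{ does not lead }T'\text{ by }\omega_y\}.$$
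On $\mathcal G'$, every point of $\mathcal N$ is within $\varepsilon_n$ of $T$ or of $T'$.

Call a subject *decisive* if $T$ classifies it correctly and $T'$ does not. No rule outside $\mathcal N$ can win after one deletion. This gives the following fact.

**(D)** Suppose that $\mathcal G'$ holds, $T'\in\mathcal N$ and $|\delta|>2\varepsilon_n$. Let $i$ be a subject of sample $y$ outside $\Sigma(T,\varepsilon_n)\cup\Sigma(T',\varepsilon_n)$. Deleting $i$ leaves $T$ unchanged, unless $i$ is decisive and $\mathcal P_y$ holds. In that case it turns $(T,T',\Delta)$ into $(T',T,\omega_y-\Delta)$, and $\mathcal P_y$ holds again.

The two excluded slabs contain $o(H^2)$ subjects on $\mathcal G$.

**Lemma A4.** *Let $q_n(t,t',\Delta)$ be uniformly bounded, and vanish unless $(t,t')$ lies in a fixed compact set disjoint from the diagonal. Then*
$$E[q_n(T,T',\Delta);\mathcal P_y]=E[q_n(T',T,\omega_y-\Delta);\mathcal P_y]+o(1/H).$$

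*Proof.* Denote the random variables on the left and right, including the indicators, by $\Psi_1$ and $\Psi_2$. Both have absolute mean $O(1/H)$ by Lemma A2.

By a finite partition, we may suppose that $q_n$ is supported on a product $\mathcal B\times\mathcal B'$ of small balls. Exchanging the two sides if necessary, there is a region $U$ of sample $y$, with $EN(U)\asymp H^2$, which every rule near $\mathcal B$ classifies correctly and every rule near $\mathcal B'$ misclassifies.

We claim that on $\mathcal G'$, $\Psi_2^{-i}=\Psi_1$ for every $i\in U$. If $\Psi_1\ne0$, this is (D). Suppose that $\Psi_2^{-i}\neq0$. The reduced sample then has winner $a'\in\mathcal B'$ and runner-up $a\in\mathcal B$, and it satisfies $\mathcal P_y$. Restoring $i$ adds $\omega_y$ to the score of $a$, nothing to rules near $a'$, and at most $\omega_y$ to any rule. So $T=a$, and $a'\in\mathcal N$. On $\mathcal G'$ this forces $T'=a'$. Also $\mathcal P_y$ holds, because $a'$ won before $i$ was restored. Now (D) proves the claim.

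Apply (3) with $h=1_U$ and $\Psi=\Psi_2$. On $\mathcal G$ we have $N(U)=(1+o(1))EN(U)$ and $\Xi(1_U)=o(H^2)$. Also $P(\mathcal G\setminus\mathcal G')=o(1/H)$. Dividing by $EN(U)$ gives the result. ∎

Let $\rho_n^y$ be $H/\omega_y$ times the law of $(T,T')$ restricted to $\mathcal P_y$.

**Lemma A5.** *For $y=0$ and $y=1$, the measures $|t'-t|^2\rho_n^y$ converge weakly to the same finite measure $|t'-t|^2\bar\rho$. Here $\bar\rho$ is carried off the diagonal, is invariant under exchange of $t$ and $t'$, and satisfies*
$$\int(t'-t)(t'-t)^{\mathsf T}d\bar\rho=2A^{-1}.$$

*Proof.* By (5) and Lemma A3, the measures are tight, have a bounded exponential moment, and leave no mass on the diagonal in the limit. Let $|t'-t|^2\bar\rho$ be any subsequential limit, for either $y$. It is symmetric by Lemma A4.

*Step 1: an identity for $\bar\rho$.* Let $q$ be a polynomial, $d\ge1$ an integer, and $k$ a continuous function on $W$. Put $\kappa(t)=\int_Wk(u)(t\cdot w)^d\,du$. Apply (3) with $\Psi=q(T)$ and
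$$h=-(2y-1)\,\frac{k(u)\,d\,(Hz)^{d-1}}{f_y(u,0)}\,1\{u\in W,\ |\zeta|\le R\}.$$

On $\mathcal G$, at most $CH^2D$ deletions change $T$. Each involves a subject with $|\zeta|\le|T|+D$, and moves $T$ by at most $D$. By (5), after division by $H$, the events $D\le\varepsilon$ and $|T|+D>R$ contribute amounts to the left side of (3) that vanish as $n\to\infty$, then $\varepsilon\to0$ and $R\to\infty$.

On the remaining event we may assume $\mathcal G'$ and use (D). By (E2) and continuity, the sum of $h$ over the decisive subjects of sample $y$ is
$$\frac{n_y}H\Big[\int_Wk(u)\{(T\cdot w)^d-(T'\cdot w)^d\}\,1\{(2y-1)\delta\cdot w>0\}\,du+o(1)\Big].$$
On $\mathcal P_y$, this is multiplied by $q(T)-q(T')$. Exchanging $T$ and $T'$ reverses the inequality in the indicator and leaves the rest of the product unchanged. By symmetry of $\bar\rho$, the indicator may thus be replaced by $\frac12$. Note also that $n_y/H^2=H/\omega_y$.

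On the right side of (3), $H^{-1}\Xi(h)$ converges jointly with the process of Lemma A1 to a Gaussian variable $\xi_R$, and its moments are bounded. Direct calculation gives $\operatorname{Cov}\{\xi_R,\mathbb W(t)\}=\kappa_R(t)$, where $\kappa_R$ is defined as $\kappa$ with $t\cdot w$ truncated at $\pm R|w|$. We conclude that
$$\frac12\int\{\kappa(t')-\kappa(t)\}\{q(t')-q(t)\}\,d\bar\rho=\lim_{R\to\infty}E[\xi_R\,q(T_\infty)].\tag{6}$$
The expectation on the right depends on $\xi_R$ only through $\kappa_R$. It therefore depends neither on $y$ nor on the subsequence.

*Step 2: uniqueness.* As $k$ varies, $\kappa$ runs through all homogeneous polynomials of degree $d$. By linearity, (6) determines its left side for all polynomials $\kappa$ and $q$.

Let $Q(t,t')=\sum_l a_l(t)b_l(t')$ be a symmetric polynomial vanishing on the diagonal. Then
$$-2Q(t,t')=\sum_l\{a_l(t')-a_l(t)\}\{b_l(t')-b_l(t)\}.$$
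Thus (6) determines every moment of the symmetric measure $|t'-t|^2\bar\rho$. That measure has an exponential moment, so it is uniquely determined.

*Step 3: the second moment.* Take $\kappa(t)=b\cdot t$ and $q(t)=b'\cdot t$. Then $\operatorname{Var}\xi_R\le CR$ and $|\kappa_R(t)|\le C|t|$, and $\kappa_R(t)=b\cdot t$ for $|t|\le R$. Put
$$M(x)=E\big[\exp\{x\xi_R-\tfrac12x^2\operatorname{Var}\xi_R\}\,q(T_\infty)\big].$$
By the Gaussian change of measure, $M(x)$ is the mean of $q$ at the maximizer of $\mathbb Z+x\kappa_R$.

Since $\mathbb W$ has stationary increments, the maximizer of $\mathbb Z(t)+xb\cdot t$ has the law of $T_\infty+xA^{-1}b$. The two maximizers coincide when both lie in $\{|t|\le R\}$. For $|x|\le1$, both have exponential tails by the shell argument of Lemma A1, with Gaussian concentration in place of (E1). Hence
$$M(x)-M(0)=x\,b'^{\mathsf T}A^{-1}b+O(e^{-cR}).$$
Also $|M''(x)|\le CR$ for $|x|\le1/R$. Taking $x=R^{-2}$ yields
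$$E[\xi_Rq(T_\infty)]=M'(0)=b'^{\mathsf T}A^{-1}b+O(1/R).$$
Substituting in (6) completes the proof. ∎

### Proof of Theorem 2.1

Let $\rho$ be the image of $\bar\rho$ under $(t,t')\mapsto t'-t$. Then (1) holds. Write
$$\hat b=\hat\eta-\hat\eta_L=n^{-1}\sum_i\omega_i\{\ell_i(T)-\ell_i(T^{-i})\}.$$
Each term is nonnegative, since deleting a subject misclassified by $T$ leaves $T$ the winner. Also $T^{-i}\in\mathcal N$, so only subjects in $\Sigma(T,D)$ contribute. Thus on $\mathcal G$,
$$0\le H\hat b\le CD.\tag{7}$$
Part 1 follows because $P(D>r_n)\to0$. By (5), $nE\hat b^2=HE(H\hat b)^2$ is bounded, so (2) applies.

On $\mathcal G'\cap\{D>\varepsilon,\ |T|+D\le R\}$, sample $y$ has $n_yH^{-1}\{L_y(\delta)+o(1)\}$ decisive subjects. By (D),
$$H\hat b=L_1(\delta)1_{\mathcal P_1}+L_0(\delta)1_{\mathcal P_0}+o(1).$$
This event has probability $O(1/H)$. Its complement is controlled by (5), (7) and Lemma A3, as $\varepsilon\to0$ and $R\to\infty$. The event $\mathcal P_0\cap\mathcal P_1$ is the one belonging to the smaller weight. Lemma A5 now gives $nE\hat b^2\to\Gamma$, which proves part 2.

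For $p=1$, we have $L_1=f(\theta)\delta_+$ and $L_0=f(\theta)\delta_-$. Symmetry and (1) give $\int\delta_\pm^2\,d\rho=1/A$, which yields the stated formula. In general, the integrand of $\Gamma$ lies between $\min(1,\lambda^{-2})L^2$ and $\max(1,\lambda^{-2})L^2$, and (1) gives the trace bounds. ∎

### Proof of Theorem 2.2On $\mathcal G$, renormalization changes score differences by $O(R_n/H)$. Each rule $\tilde T^{-i}$ therefore maximizes $S-\omega_i\ell_i$ to within $o(1)$, uniformly in $i$. It follows that $\tilde T^{-i}\in\mathcal N$ and $\ell_i(\tilde T^{-i})\le\ell_i(T)$. So $\tilde b=\hat\eta-\tilde\eta_L$ satisfies (7), and hence (2).

Suppose that $\mathcal G'$ holds, $\Delta\le\omega_*/2$, and $(T,T')$ lies in a fixed compact set off the diagonal. Delete a decisive subject outside the two thin slabs. Then $T'$ exceeds every rule within $\varepsilon_n$ of $T$ by at least $\omega_*/2$. Consequently $\tilde T^{-i}$ is within $\varepsilon_n$ of $T'$, and it misclassifies that subject. Thus $H\tilde b\ge L(\delta)-o(1)$.

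Apply Lemma A4 to the sample with weight $\omega_*$. It exchanges $\{\Delta\le\omega_*/2\}$ with $\{\Delta\ge\omega_*/2\}$, and $L$ is even. Exhausting by symmetric compact sets and using Lemma A5 gives $\liminf nE\tilde b^2\ge\Gamma_*$.

For the jackknife, let $\bar\ell_y(t)$ be the mean of $\ell_i(t)$ over sample $y$. The empirical index without $i\in y$ is
$$J^{(i)}(t)=\frac{S(t)}n-1+\frac{\bar\ell_y(t)-\ell_i(t)}{n_y-1}.$$
The last term sums to zero over $i\in y$. Therefore
$$\hat\eta-\hat\eta_J=\sum_i(1-1/n_{(i)})\{\max J^{(i)}-J^{(i)}(T)\}.$$
Each difference in braces is nonnegative. On $\mathcal G$ it is at most $Cn^{-1}[1\{Z_i\in\Sigma(T,D)\}+D/H]$, so (7) holds again. On the event considered above, each decisive subject contributes at least $(\omega_i/2-o(1))/n$, by comparison with $T'$. Hence $H(\hat\eta-\hat\eta_J)\ge L(\delta)/2-o(1)$ there, and the bound $\Gamma_*/4$ follows. ∎

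### Proof of Theorem 3.1

Write $n\hat b_K=\sum_kI_k$, where $I_k=S_k(T)-S_k(T_k)$. Optimality of $T_k$ and of $T$ gives
$$I_k\ge S(T)-S(T_k)\ge0.\tag{8}$$
For $r=r_n,2r_n,4r_n,\dots$ up to $2R_n$, let $I(r)$ be the sum of $I_k$ over the folds with $r\le|T_k-T|<2r$. On $\mathcal G$, the folds with $|T_k-T|<r_n$ contribute at most $C\log^4n$ in total. Put
$$\Lambda=H^2r/K,\qquad\sigma=\max(1,\sqrt\Lambda),\qquad\chi_r=\min\{1,(\sigma/\gamma(r))^4\}.$$

*Step 1: conditional bounds.* Let $E'$ and $P'$ refer to the random partition, given data in $\mathcal G$. We claim that for $a=1,2$,
$$E'I(r)^a\le C(H^2r/\sigma)^a\chi_r,\qquad P'(r\le|T_k-T|<2r)\le C\min(1,\Lambda)\chi_r.\tag{9}$$

Suppose first that $\Lambda\ge1$. Let $\beta_k\le2/3$ be the fraction of subjects in fold $k$, and put $\bar S_k=S_k-\beta_kS$. By (8), $I_k\le3\{\bar S_k(T)-\bar S_k(T_k)\}$. So a fold counted in $I(r)$ has
$$\gamma(r)\le I_k\le\Omega_k:=3\sup_{|t-T|\le2r}|\bar S_k(t)-\bar S_k(T)|.$$
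By (E1), $E'\Omega_k^l\le C_l\sigma^l$ for every $l$. Markov's inequality and the identity $K\sigma=H^2r/\sigma$ give (9).

Suppose next that $\Lambda<1$. Let $N_k$ be the number of members of fold $k$ in $\Sigma(T,2r)$. A fold counted in $I(r)$ has $N_k\ge1$ and $\gamma(r)\le I_k\le\omega^*N_k$. The hypergeometric bound $E'N_k^4\le C\Lambda$ gives the second part of (9).

Also, $I(r)/\omega^*$ is at most the number of subjects in the slab whose own fold has $\omega^*N_k\ge\gamma(r)$. The slab contains at most $CH^2r$ subjects. For each, the count in its own fold has bounded fourth moment, so this condition has probability at most $C\chi_r$. This gives the first part of (9).

*Step 2: upper bounds.* Put $\pi(r)=r^{-1/2}\log(2/r)$ for $r\le1$, and $\pi(r)=r^{-4}$ for $r>1$. Lemma A2 implies, for all $j\ge1$,
$$P\{\gamma(r)\le j\}\le C\pi(r)(j/H)(1+j/H)^2.\tag{10}$$
When $r>1$ and $j>cHr^2$ this is trivial. Integrating (10) gives $E\chi_r\le C(1+r)\pi(r)\sigma/H$. Apart from negligible terms, (9) then yields
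$$EI(r)\le CH\,r(1+r)\pi(r),$$
$$EI(r)^2\le CH^2\min(K,H^2)^{1/2}\,r^{3/2}(1+r)^{3/2}\pi(r).$$
The first bound, and the square root of the second, are summable over dyadic $r$. This proves the upper bounds in part 1. The second part of (9) similarly gives
$$E|T_k-T|\le CK^{-1/2}.\tag{11}$$

*Step 3: the mean.* Let fold $k$ contain $m_k'$ healthy and $n_k'$ diseased subjects, and put $e_k=m_k'/m-n_k'/n$. Then $\sum_ke_k=0$. Outside a negligible event, $n|e_k|\le C\sqrt{n/K}\log n$ for all $k$.

Given the partition, $T_k$ is independent of fold $k$. Since $J(T_k)\le J(0)$,
$$E\sum_k\{S_k(T_k)-S_k(0)\}\le nE\sum_ke_k\{\mathrm{Sp}(T_k)-\mathrm{Sp}(T)\}.$$
We have $|\mathrm{Sp}(T_k)-\mathrm{Sp}(T)|\le C|T_k-T|/H$. By (11), the right side is $O(\sqrt n\log n/H)=o(H)$. Hence, by Lemma A1,
$$nE\hat b_K\ge E\{S(T)-S(0)\}-o(H)\ge cH,$$
because $E\max\mathbb Z>0$.

*Step 4: the mean is carried by a rare event.* Let
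$$\mathcal A=\{\gamma(\varepsilon)\le M(H/\sqrt K+1)\}.$$
By (10), $P(\mathcal A)\le C_{\varepsilon,M}\min(K,H^2)^{-1/2}$.

Fix $\alpha>0$. By Step 2, we can choose $\varepsilon$ so that the scales outside $[\varepsilon,1/\varepsilon]$ contribute at most $\alpha H$ to $nE\hat b_K$. For $r$ in that interval, $\gamma(r)>M(H/\sqrt K+1)$ on $\mathcal A^c$. Integrating (10) over this range gives
$$E[\chi_r;\mathcal A^c]\le C_\varepsilon\sigma/(HM).$$
So by (9), for large $M$ and then large $n$,
$$E[n\hat b_K;\mathcal A^c]\le2\alpha H.$$

If $K\to\infty$, then $P(\mathcal A)\to0$. As $\alpha$ is arbitrary, part 2 follows.

For small $\alpha$, Step 3 gives $E[n\hat b_K;\mathcal A]\ge cH/2$. The Cauchy–Schwarz inequality then yields
$$E(n\hat b_K)^2\ge c'H^2\min(K,H^2)^{1/2},$$
which completes part 1. Part 3 follows from part 1 and (2). ∎
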